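\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\textsc{Monopoly Market on a Network: Exponentially Many Phase Transitions with a Smooth Demand}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a monopolist who posts a single price to customers with logistic preferences and positive externalities. For a fully connected market, Nadal, Phan, Gordon and Vannimenus found that the optimal price jumps once as the mean willingness to pay increases, already in the range $27/8<\beta J<4$ where the demand is unique and smooth.

We determine how many such first order transitions this range can hold. Over all finite networks in which each customer bears a total influence of at most $J$, the largest number of transitions is
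$\exp\big(\Theta\big((4-\beta J)^{-1/2}\big)\big)$ as $\beta J$ increases to $4$.
This holds for the annealed (Thurstone) model with symmetric influences, and for the quenched (McFadden) model with private preferences and rational expectations.

The lower bound needs only isolated customers and separate, fully connected communities. Their proportions are finely tuned, and the resulting jumps are small. The construction rests on a linear elliptic equation satisfied by the mean field demand.
\end{abstract}

\section{Introduction}

Following Nadal, Phan, Gordon and Vannimenus~\cite{NPGV}, we study a single seller facing customers who each buy one unit or none, and who value the good more when their neighbours buy it. Let $J$ be the strength of this influence and $1/\beta$ the scale of the logistic idiosyncratic willingness to pay (IWP). In the fully connected market of~\cite{NPGV} the demand is unique for $\beta J<4$. Yet for $\beta J>27/8$ the seller's optimum jumps from a high price to a low one as the mean IWP increases. Gordon {\it et al.}~\cite{GNPS} obtained the same picture, with a single transition line, for unimodal distributions satisfying a regularity condition.

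A smooth demand can thus produce a discontinuous strategy. We ask how far this phenomenon can go when the customers keep the same distribution of preferences but the network is arbitrary. Let $M(\beta J)$ be the largest number of jumps on a finite network where no customer bears a total influence above $J$. For the two models of section~\ref{sec.models}, we prove that
\[
\exp\Big(\frac{c}{\sqrt{4-\beta J}}\Big)\;\le\; M(\beta J)\;\le\;\exp\Big(\frac{C}{\sqrt{4-\beta J}}\Big)
\]
when $\beta J<4$ is close to $4$, with absolute constants $c,C>0$. So the number of transitions is bounded independently of the size of the market, and the best bound has an essential singularity at the point where multiple demand equilibria become possible.

Optimal prices on networks have been simulated for this market~\cite{PPN}, and computed for linear-quadratic utilities~\cite{CBO} and for uniform private values~\cite{Chen}. Logit pricing with network effects has been studied with several products~\cite{DCW} and several customer segments~\cite{NCW}. We know of no earlier estimate of $M$ beyond the single transition of~\cite{NPGV}. The closest mathematical problem is that of the modes of a Gaussian mixture with means in a given interval. There, Jensen's formula gives a bound quadratic in the length of the interval~\cite{DYPS,PW}, and this order is attained~\cite{KK,PW}. We borrow this way of counting zeros, as well as the passage from real to complex contraction used to locate Lee--Yang zeros~\cite{PR,SS}.

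We first describe the models, then the demand, and then the seller's problem. Some estimates are left to the Appendix.

\section{Models of discrete choice on a network}
\label{sec.models}

There are $N$ agents. Agent $i$ buys ($\omega_i=1$) or does not buy ($\omega_i=0$), and obtains the surplus
\[
\omega_i\Big(h+\theta_i+\sum_k J_{ik}\,\omega_k-p\Big).
\]
The mean IWP $h$ and the price $p$ are measured net of the unit production cost. The $\theta_i$ are independent, with distribution function $F(z)=1/(1+e^{-\beta z})$. The network is only required to satisfy
\begin{equation}\label{eq.net}
J_{ik}\ge0,\qquad J_{ii}=0,\qquad \sum_k J_{ik}\le J\quad\text{for every } i .
\end{equation}
We choose units in which $\beta=1$, and write
\[
u=h-p,\qquad \delta=4-J>0 .
\]
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{Fluctuating {\em versus} fixed preferences}

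In the {\it TP model} (Thurstone, annealed disorder) the weights are symmetric. Agents revise their choices one at a time, each time with a fresh $\theta_i$. The stationary law is the Ising measure proportional to
\[
\exp\Big(u\sum_i\omega_i+\sum_{i<k}J_{ik}\,\omega_i\omega_k\Big),
\]
and we call $\eta_i$ the probability that $\omega_i=1$.

In the {\it McF model} (McFadden, quenched disorder) the $\theta_i$ are fixed, and the weights need not be symmetric. We use the version with rational expectations, in the sense of~\cite{BD}: each agent knows only his own $\theta_i$ and maximises his expected surplus. The probabilities of buying then solve
\begin{equation}\label{eq.mcf}
\eta_i=F\Big(u+\sum_kJ_{ik}\,\eta_k\Big).
\end{equation}
Since $F'\le1/4$, the solution is unique and smooth in $u$. For a large fully connected market this version has the same equilibria as the one where choices are observed~\cite{NPGV}. We return to the latter at the end of section~\ref{sec.lower}.

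In both models the demand per head is $\eta(u)=N^{-1}\sum_i\eta_i$, and
\begin{equation}\label{eq.apriori}
F(u)\le\eta(u)\le F(u+4).
\end{equation}

\subsection{A common form for the two models}

Put $K_{ik}=J_{ik}/4$ and $b=1+u/2$. In both models each $\eta_i$ equals $(1+\tanh y)/2$, where $y$ is one of the unknowns of a finite system
\begin{equation}\label{eq.common}
y_i=b-1+\sum_kK_{ik}(1+\mu_{ik}),\qquad \sum_kK_{ik}\le1-\delta/4 .
\end{equation}
Here $|\mu_{ik}|\le1$, and $\mu_{ik}$ is either a constant or of the form $\phi_{ik}(y_k)$. Each function $\phi=\phi_{ik}$ is odd and satisfies
\begin{equation}\label{eq.phi}
\phi'(y)=\frac{\alpha}{1+\sigma\sinh^2y},\qquad 0<\alpha=\alpha_{ik}\le1,\qquad \tfrac25\le\sigma=\sigma_{ik}\le1 .
\end{equation}

For the McF model this is (\ref{eq.mcf}), with $\phi=\tanh$.

For the TP model, the spins $2\omega_i-1$ have couplings $K_{ik}$ and fields $b-1+\sum_kK_{ik}$. We use Weitz's theorem~\cite{Weitz} (see~\cite{MS} for the Ising case). It states that the magnetisation of a given agent equals that of the root of a finite tree, the tree of self-avoiding walks. The vertices of this tree are copies of agents, with the same fields and couplings. Some leaves are frozen to $\pm1$, independently of the fields. An unfrozen vertex has one neighbour in the tree for each of its neighbours in the network.

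The usual recursion for the effective fields on this tree is (\ref{eq.common}). One takes $\mu_{ik}=0$ if $k$ is the parent of $i$, and $\mu_{ik}=\pm1$ if $k$ is frozen. Otherwise $\phi(y)=K^{-1}\artanh(\tanh K\tanh y)$ with $K=K_{ik}\in(0,1)$. This gives (\ref{eq.phi}) with $\alpha=K^{-1}\tanh K$ and $\sigma=1-\tanh^2K$.

\section{Aggregate demand}

\subsection{An arbitrary network}

The quantity that matters to the seller will be
\[
Q=2\eta'^2-\eta\,\eta''=\eta^3\,(1/\eta)'' .
\]
The next lemma shows that, whatever the network, the complex singularities of the demand can come close to the real axis only near $u=-2$.

\begin{lemma}\label{lem.analytic}
There is an absolute constant $U$ such that, in both models and on every network satisfying (\ref{eq.net}) with $J<4$:
\begin{itemize}
\item[(a)] $Q(u)>0$ for $|u+2|\ge U$, and $Q(-2-U)\ge c$;
\item[(b)] for $|u+2|\le U$, the demand extends holomorphically, with $|\eta|\le1$, to the disc of centre $u$ and radius $c\,(|u+2|+\delta)^{3/2}$.
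\end{itemize}
\end{lemma}

\begin{proof}
(a) By (\ref{eq.common}) we have $|y_i-b|\le1$. Hence $\phi'(y_k)$ and $\phi''(y_k)$ are $O(e^{-2|b|})$. Differentiating (\ref{eq.common}) gives $dy_i/db=1+o(1)$ and $d^2y_i/db^2=o(1)$ as $|b|\to\infty$, uniformly in the network. Therefore
\[
\eta_i'=\eta_i(1-\eta_i)(1+o(1)),\qquad \eta_i''=\eta_i(1-\eta_i)(1-2\eta_i+o(1)).
\]
For large positive $u$ we get $\eta''<0$, so $Q>0$. As $u\to-\infty$ we get $Q=(1+o(1))\eta^2$, and (\ref{eq.apriori}) gives the claim.

(b) Now $|y_i|\le Y:=1+U/2$. Put $A=Y(10+Y^2)$ and $\lambda=|b|+\delta/4$, so that $\lambda\le A$. For $|y|\le Y$ we have
\begin{equation}\label{eq.one}
\frac{\alpha\,(A+y)}{1+y^2/10}\le A+\phi(y).
\end{equation}
For $y\le0$ this follows from $\phi(y)\ge\alpha y$. For $y\ge0$ the left side is at most $\alpha(A+y-y^3/3)$, by the choice of $A$, while $\phi(y)\ge\alpha\tanh y\ge\alpha(y-y^3/3)$.

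Let $\ell_i=A\pm y_i\in[1,2A]$, with the upper sign if $b\ge0$ and the lower sign otherwise. Write $\sum'$ for a sum over the non-constant terms of (\ref{eq.common}). Applying (\ref{eq.one}) to $\pm y_k$, and then (\ref{eq.common}), we find
\begin{align}
{\sum_k}'K_{ik}\frac{\alpha_{ik}\,\ell_k}{1+y_k^2/10}
&\le\sum_kK_{ik}(A\pm\mu_{ik})\nonumber\\
&=(A\mp1)\sum_kK_{ik}\pm(y_i-b+1)\;\le\;\ell_i-\lambda .\label{eq.super}
\end{align}

This contraction survives a complex perturbation of size $c\sqrt\lambda$. For real $s,t$ with $|t|\le1/2$,
\[
\re\sinh^2(s+it)=\sinh^2s\,\cos2t-\sin^2t\ge s^2/2-t^2 .
\]
For real $y$ and complex $x$ with $|x|\le1/2$, it follows that $\re\sinh^2(y+x)\ge y^2/4-|x|^2$. Hence $\phi$ is holomorphic there, and
\begin{equation}\label{eq.cx}
|\phi'(y+x)|\le\frac{\alpha}{(1+y^2/10)(1-|x|^2)} .
\end{equation}
Define $r$ by $(2Ar)^2=\lambda/(4A)$. On the polydisc $|x_i|\le r\ell_i$ consider the map
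\[
x_i\longmapsto z+{\sum_k}'K_{ik}\big[\phi_{ik}(y_k+x_k)-\phi_{ik}(y_k)\big].
\]
By (\ref{eq.super}) and (\ref{eq.cx}),
\[
{\sum_k}'K_{ik}\,|\phi_{ik}'(y_k+x_k)|\,\ell_k\le\frac{\ell_i-\lambda}{1-\lambda/(4A)}\le\ell_i-\frac\lambda2 .
\]
So for $|z|\le r\lambda/2=c\lambda^{3/2}$ the map sends the polydisc into itself, and it is a contraction for the norm $\max_i|x_i|/\ell_i$. Its fixed point is holomorphic in $z$, and $y+x$ solves (\ref{eq.common}) at $b+z$. Finally $|\im(y_i+x_i)|\le1/2$, so that $|\tanh(y_i+x_i)|\le1$.
\end{proof}

\subsection{A single community}

We call {\it community} a fully connected group with equal weights and no outside links. For $0\le I\le4$ and $y\in\R$, let $q=q(I,y)\in(0,1)$ be the solution of
\begin{equation}\label{eq.q}
\ln\frac{q}{1-q}-I\Big(q-\frac12\Big)=y .
\end{equation}
The mean field demand of a community with total influence $I$ is $q(I,u+I/2)$. Thus $y$ is the discount from the neutral price $h+I/2$ of~\cite{NPGV}.

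Although (\ref{eq.q}) is nonlinear, for $0<I<4$ the function $\psi=I\,q$ satisfies the {\it linear} equation
\begin{equation}\label{eq.pde}
\frac{\partial^2\psi}{\partial I^2}+\Big(\frac1I-\frac14\Big)\frac{\partial^2\psi}{\partial y^2}=0 .
\end{equation}
To see this, put $x=q-1/2$. Differentiating (\ref{eq.q}) gives the familiar Burgers equation $x_I=x\,x_y$, and also $(1-I/4+Ix^2)\,x_y=1/4-x^2$. The first relation yields $\psi_{II}=(x^2+Ix^2x_y)_y$. The left side of (\ref{eq.pde}) is therefore the $y$-derivative of $x^2+(1-I/4+Ix^2)\,x_y=1/4$, which is zero.

Equation (\ref{eq.pde}) is elliptic precisely in the range $0<I<4$. (Expanded in powers of $e^{-y}$, it amounts to Laguerre's differential equation for Biane's moments of the free unitary Brownian motion~\cite{Biane}. The link between that process and the mean field Ising model is developed in~\cite{Kab}.) We also need three estimates, proved in the Appendix. We write $\hat g(\kappa)=\int e^{-i\kappa y}g(y)\,dy$.

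\begin{lemma}\label{lem.q}
Let $0\le I<4$.
\begin{itemize}
\item[(a)] $0<q_y\le1/(4-I)$, and $|q(I,y)-q(I,y')|\le|y-y'|^{1/3}$.
\item[(b)] For real $y\ne0$, the function $z\mapsto q(I,y+z)$ is holomorphic for $|z|<|y|$, and $|q_{yy}(I,y+z)|\le C|y|^{-5/3}$ for $|z|\le\frac34|y|$.
\item[(c)] If $I\ge3$ and $|\kappa|\ge C$, then
$\widehat{q_y}(I,\kappa)\ge c\,|\kappa|^{-1/3}\exp\big(-\frac12(4-I)^{3/2}|\kappa|\big)$.
\end{itemize}
\end{lemma}

\subsection{Mixtures of communities}
\label{sec.mix}

We wish to shape the demand by mixing communities. This would be a deconvolution problem if their demand curves were translates of one another. They are not, since changing $I$ alters the shape of the curve as well as its position. Equation (\ref{eq.pde}) supplies the missing translates.

From now on $\delta$ is small. We set
\[
u_*=-2+3\delta,\qquad z=u-u_*,\qquad I_1=4-16\delta,\qquad w=32\,\delta^{3/2}.
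\]
Let $R$ be the rectangle $|\re z|<\delta$, $|\im z|<w$. It is contained in the disc $|z|\le3\delta/2$. Let $\A$ be the real Banach space of bounded holomorphic functions on $R$ that are real on the real axis, with the supremum norm $\|\cdot\|$.

\begin{lemma}\label{lem.sweep}
To each real $\nu\in L^\infty(\R)$ one can associate, linearly, a signed measure $\rho_\nu$ on $[4-10\delta,\,4-2\delta]$ with the following properties. Its total variation is at most $8\delta\|\nu\|_\infty$, and $\rho_\nu\ge0$ if $\nu\ge0$. The function
\[
G_\nu(z)=\int q(I,\,u_*+z+I/2)\,d\rho_\nu(I)
\]
satisfies
\[
G_\nu''=\nu*q_{yy}(I_1,\cdot)+E_\nu\qquad\text{on }(-\delta,\delta),
\]
where $E_\nu\in\A$ is linear in $\nu$ and $\|E_\nu\|\le C\delta^{-2/3}\|\nu\|_\infty$.
\end{lemma}

\begin{proof}
Consider the trapezoid
\[
\Omega=\{(I,\xi):\ |\xi|<2\delta,\ \ 2<I<4-6\delta-2\xi\}.
\]
It is convex, and the operator $\partial_I^2+(1/I-1/4)\,\partial_\xi^2$ is uniformly elliptic on its closure, with smooth coefficients. The Dirichlet problem with continuous data is therefore solvable and obeys the maximum principle~\cite[Theorems 3.1 and 6.13]{GT}. So for $|\xi|<2\delta$ there is a probability measure $\pi_\xi$ on $\partial\Omega$, the harmonic measure, which gives the value of any solution at $(I_1,\xi)$ as an average of its boundary values.

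By (\ref{eq.pde}), the function $I\,q(I,z-\xi)$ is a solution for every real $z$. Hence
\begin{equation}\label{eq.sweep}
\int_{-2\delta}^{2\delta}\nu(\xi)\,q(I_1,z-\xi)\,d\xi=\int_{\partial\Omega}q(I,z-\xi)\,d\pi(I,\xi),
\end{equation}
where $\pi$ is the measure $\int_{-2\delta}^{2\delta}\nu(\xi)\,\pi_\xi\,d\xi$ multiplied by the function $I/I_1\le2$. It has total variation at most $8\delta\|\nu\|_\infty$, and it is non-negative if $\nu$ is.

On the slanted side of $\Omega$ we have $z-\xi=u_*+z+I/2$, so the integrand there is the demand of a community. Let $\rho_\nu$ be the restriction of $\pi$ to this side, parametrised by $I$. Differentiating (\ref{eq.sweep}) twice gives the stated formula, with
\[
E_\nu(z)=-\int_{|\xi|>2\delta}\nu(\xi)\,q_{yy}(I_1,z-\xi)\,d\xi-\int_{\text{other sides}}q_{yy}(I,z-\xi)\,d\pi .
\]
For $|\xi|\ge2\delta$, Lemma~\ref{lem.q}(b) shows that $q_{yy}(I,\cdot-\xi)$ belongs to $\A$, with norm at most $C|\xi|^{-5/3}$. This bounds the first integral, and the contribution of the sides $\xi=\pm2\delta$, by $C\delta^{-2/3}\|\nu\|_\infty$. On the side $I=2$ the integrand has norm at most $C$, because $q(2,\cdot)$ is analytic near $0$.
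\end{proof}

The second step is the deconvolution itself, for a target concentrated in the middle of $R$. Its proof is also in the Appendix.

\begin{lemma}\label{lem.deconv}
Let $0<\eps\le1/4$, and let $\delta$ be small enough in terms of $\eps$. Suppose that $B\in\A$ satisfies
\begin{equation}\label{eq.Bcond}
|1-B(z)|\le\min\big\{2,\ 40\,e^{(\eps\delta-|\re z|)/w}\big\}\qquad(z\in R).
\end{equation}
Then there are linear maps $f\mapsto\nu_f$, from $\A$ to the real functions in $L^\infty(\R)$, and $\Lambda:\A\to\A$, such that
\[
\nu_f*q_{yy}(I_1,\cdot)=(1-B)f+\Lambda f\qquad\text{on }(-\delta,\delta),
\]
\[
\|\nu_f\|_\infty\le C\sqrt\eps\;\delta^{2/3}\|f\|,\qquad\|\Lambda f\|\le C\sqrt\eps\;\|f\| .
\]
\end{lemma}

\section{Supply side}

\subsection{Profit maximisation}

The monopolist knows the demand and maximises $p\,\eta(h-p)$ over $p>0$. We call {\it transition} a value of $h$ at which this profit has more than one global maximum. Comparing the optimality conditions at two values of $h$ shows that optimal sales never decrease with $h$. So when $h$ increases through a transition, sales jump up and the price jumps down, as in~\cite{NPGV}.

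It is convenient to work with $v=1/\eta$, whose convexity is a classical condition for a well behaved profit~\cite{CN}. The price $h-u$ is optimal, with profit $\Pi$, exactly when the line $u'\mapsto(h-u')/\Pi$ lies below the graph of $v$ and touches it at $u$. Such a line is determined by $h$, and also by its slope $-s=-1/\Pi$. Therefore:
\begin{equation}\label{eq.tangent}
\parbox{0.82\textwidth}{\it the transitions correspond one to one to the numbers $s>0$ for which $v(u)+su$ has more than one global minimum.}
\end{equation}

If the minimiser is unique for every $s$, it varies continuously and covers the whole line, so that $v$ is convex. This already shows that a network may have a transition below $27/8$. Let one agent in six belong to a large community with $I=13/4$, and let the others be isolated. At $u=\ln(3/5)-39/32$ a fraction $3/8$ of the community buys, and one finds $6\,(\eta,\eta',\eta'')\approx(1.128,\,1.623,\,4.778)$. Then $36\,Q\approx-0.12$, so $v$ is not convex.

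\subsection{The number of phase transitions in the monopolist's strategy}

For either model of section~\ref{sec.models}, let $M(J)$ be the supremum of the number of transitions over all finite networks satisfying (\ref{eq.net}).

\begin{theorem}\label{thm}
The following holds in the TP model with symmetric weights, and in the McF model with rational expectations, with absolute constants $c,C,\delta_0>0$.
\begin{itemize}
\item[(i)] For every $0\le J<4$, \ $M(J)\le\exp\big(C/\sqrt{4-J}\,\big)$.
\item[(ii)] For $4-\delta_0<J<4$, \ $M(J)\ge\exp\big(c/\sqrt{4-J}\,\big)$.
\end{itemize}
In (ii) one can use a network made of isolated agents and disjoint communities, with the same weight on every link.
\end{theorem}

\begin{proof}[Proof of (i)]
For each $s$ in (\ref{eq.tangent}), consider the open interval between the smallest and the largest minimiser. These intervals are disjoint. Each contains a zero of $v''$, since $v'=-s$ at both ends. By Lemma~\ref{lem.analytic}(a), it is enough to count the zeros of $Q$ in $|u+2|\le U$.

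Let $r(u)=c_1(|u+2|+\delta)^{3/2}$ on this interval. If the absolute constant $c_1$ is small, $r$ is $\frac12$-Lipschitz. Moreover, by Lemma~\ref{lem.analytic}(b) and Cauchy's estimates, $\tilde Q=c\,\delta^3Q$ is holomorphic with $|\tilde Q|\le1$ on the disc of centre $u$ and radius $16\,r(u)$.

Put $u_0=-2-U$, $r_n=r(u_n)$ and $u_{n+1}=u_n+r_n$, keeping the points with $u_n\le-2+U$. Their number is at most
\[
1+C\int_{-2-U}^{-2+U}\frac{du}{r(u)}\le\frac{C}{\sqrt\delta}.
\]
The closed discs $\Delta_n$ of centre $u_n$ and radius $r_n$ cover the interval. Let $L_n=-\ln\max_{\Delta_n}|\tilde Q|$. Lemma~\ref{lem.analytic}(a) gives $L_0\le C\ln(8/\delta)$.

Since $r_{n+1}\ge r_n/2$, the disc $\Delta_n$ lies within distance $4r_{n+1}$ of $u_{n+1}$. The three circles theorem, with radii $r_{n+1}$, $4r_{n+1}$ and $16r_{n+1}$, then gives $L_{n+1}\le2L_n$.

Finally, apply Jensen's formula on the disc of radius $15r_n$ centred at a point of $\Delta_n$ where $|\tilde Q|$ is largest. It shows that $\Delta_n$ contains at most $L_n/\ln(15/2)\le2^nL_0$ zeros. Summing over $n$ proves (i).
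\end{proof}

\subsection{A market with exponentially many transitions}
\label{sec.lower}

We now prove (ii). We start from isolated agents, for whom $v=1+e^{-u}$ is strictly convex. We add a small mixture of communities, chosen so that near $u_*$ the curvature $v''$ is multiplied by a function $B$ with a very large number of zeros. Throughout, $\eps$ is a small absolute constant, and $\delta$ is small in terms of $\eps$. The notation is that of section~\ref{sec.mix}.

\paragraph{Step 1: the function $B$.}
Let
\[
m=\big\lceil e^{\eps\delta/w}\big\rceil=\big\lceil\exp\big(\eps/(32\sqrt\delta\,)\big)\big\rceil .
\]
We shall obtain at least $m$ transitions. Let $T$ be the Chebyshev polynomial of degree $2m+2$. It takes its minimum value $-1$ at points $a_0<\dots<a_m$ of $(-1,1)$. Between $a_{j-1}$ and $a_j$ there is a point $x_j$ with $T(x_j)=1$.

The polynomial $T''$ has $2m$ simple zeros in $(-1,1)$. Fix $\gamma\in(0,1/4)$ so small that the same is true of $S''$, where $S(x)=T(x)+\gamma x^2$. Call these zeros $\zeta_1,\dots,\zeta_{2m}$. For $0<t<w$ put
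\[
B(z)=\prod_{j=1}^{2m}\tanh\frac{\pi(z-t\zeta_j)}{4w}.
\]
For $|\im\zeta|<\pi/4$ we have $|\tanh\zeta|\le1$ and $|1-\tanh\zeta|\le2e^{-2\re\zeta}$. So $|B|\le1$ on $R$, and for $\re z\ge0$,
\[
|1-B(z)|\le4m\,e^{\pi/2}\,e^{-\pi\re z/(2w)}\le40\,e^{(\eps\delta-\re z)/w}.
\]
The number of factors is even, so the case $\re z\le0$ is symmetric. Thus (\ref{eq.Bcond}) holds for every $t$.

\paragraph{Step 2: the mixture.}
For $f\in\A$ with $\|f\|\le1$, put
\[
\nu=\nu_f+\eps^{1/4}\delta^{2/3},\qquad G=G_\nu,\qquad D(z)=F(u_*+z)+G(z).
\]
By Lemma~\ref{lem.deconv}, $0\le\nu\le2\eps^{1/4}\delta^{2/3}$. So $\rho=\rho_\nu$ is a non-negative measure, of mass
\begin{equation}\label{eq.mass}
|\rho|\le16\,\eps^{1/4}\delta^{5/3}.
\end{equation}
The function $D$ is the total demand of a unit mass of isolated agents together with communities distributed according to $\rho$.

The convolution of a constant with $q_{yy}(I_1,\cdot)$ vanishes. Lemmas~\ref{lem.sweep} and~\ref{lem.deconv} therefore give
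\begin{equation}\label{eq.G2}
G''=(1-B)f+\Lambda f+E_\nu\qquad\text{on }(-\delta,\delta).
\end{equation}
The term $\Lambda f+E_\nu$ has norm at most $C\eps^{1/4}$, and it is $C\sqrt\eps$-Lipschitz in $f$. Equation (\ref{eq.G2}) extends $G$ holomorphically to $R$, with $\|G''\|\le C$.

For any bounded $\nu$, Lemmas~\ref{lem.q}(a) and~\ref{lem.sweep} give $|G_\nu(0)|\le8\delta\|\nu\|_\infty$ and $|G_\nu'(0)|\le4\|\nu\|_\infty$. Integrating (\ref{eq.G2}) from $0$, we see that $G$ and $G'$ have norm at most $C\delta^{2/3}$, and are $C\delta^{2/3}$-Lipschitz in $f$.

Now consider the map
\[
f\longmapsto\frac{2D'^2}{D}-F''(u_*+\cdot\,)-\Lambda f-E_\nu .
\]
The logistic function satisfies $2F'^2/F-F''=F'$. Hence the image is within $C(\eps^{1/4}+\delta^{2/3})$ of the constant $F'(-2)=0.104\dots$, and the map has Lipschitz constant at most $C(\sqrt\eps+\delta^{2/3})$. It is thus a contraction of the unit ball of $\A$. From now on $f$ is its fixed point. By (\ref{eq.G2}) we then have $2D'^2/D-D''=Bf$, that is,
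\begin{equation}\label{eq.key}
\Big(\frac1D\Big)''=B\,\frac{f}{D^2},\qquad\text{with }\ \frac1{20}\le f\le1,\qquad\text{on }(-\delta,\delta).
\end{equation}

\paragraph{Step 3: distant prices do not compete.}
Let $V$ be $1/D$ minus its tangent at $z=0$. We claim that, for every $t$,
\begin{equation}\label{eq.far}
V(z)\ge c\,\delta\,|z|\qquad\text{for all real } z\text{ with }|z|\ge\delta/2 .
\end{equation}
Write $1/D=1/F(u_*+z)+X(z)$. Then
\begin{equation}\label{eq.V}
V(z)=e^{-u_*}\big(e^{-z}-1+z\big)+\big[X(z)-X(0)-X'(0)\,z\big].
\end{equation}
On the real line we have $0\le G(z)\le e^4|\rho|\,F(u_*+z)$, and Lemma~\ref{lem.q}(a) gives $|G(z)-G(0)|\le|\rho|\,|z|^{1/3}$. Taylor's formula with step $\eps^{1/8}\delta$, together with (\ref{eq.mass}) and $\|G''\|\le C$, yields
\[
|G'(0)|\le|\rho|\,(\eps^{1/8}\delta)^{-2/3}+C\eps^{1/8}\delta\le C\eps^{1/8}\delta .
\]
Since $X=-G/(F(F+G))$, it follows that
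\begin{gather*}
|X'(0)|\le C\eps^{1/8}\delta,\qquad |X(z)|\le C|\rho|\,(1+e^{-z}),\\
|X(z)-X(0)|\le C|\rho|\,|z|^{1/3}\quad\text{for }|z|\le1 .
\end{gather*}
For $\delta/2\le|z|\le1$, the square bracket in (\ref{eq.V}) is thus at most $C\eps^{1/8}z^2$ in absolute value, while the first term is at least $c\,z^2$. For $|z|\ge1$ the corresponding bounds are $C\delta\,(e^{-z}+|z|)$ and $c\,(e^{-z}+|z|)$. This proves (\ref{eq.far}).

\paragraph{Step 4: counting the transitions.}
Fix $\delta$ and let $t\to0$. By (\ref{eq.key}), for $|z|\le\delta/2$ we can write
\[
V''(z)=g_t(z)\,t^{2m}S''(z/t).
\]
Here $g_t$ is a positive constant times $f/D^2$ times the product of the ratios $\tanh(\pi(z-t\zeta_j)/4w)/(z-t\zeta_j)$. So $g_t$ lies between two positive bounds and has a bounded derivative, all independently of $t$. (For $f'$ we use $\|f\|\le1$ and Cauchy's estimate.) Consequently
\[
W_t(x)=\frac{V(tx)}{g_t(0)\,t^{2m+2}}
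\]
converges to $S(x)-S(0)$, together with its derivative, uniformly on $[-2,2]$.

For small $t$ we also have $W_t(x)\ge|x|$ whenever $|x|\ge2$. For $2\le|x|\le\delta/(2t)$ this holds because $W_t$ is convex on each of the two intervals, while $S$ is even, $S(2)-S(0)>2$ and $S'(2)>1$. For larger $|x|$ it follows from (\ref{eq.far}).

Hence, for $|a|\le1$, all global minimisers of $W_t(x)-2\gamma ax$ lie in $[-2,2]$. On this interval the function converges, up to an additive constant, to
\[
T(x)+\gamma(x-a)^2 .
\]
For $a=a_j$ this limit has the unique minimiser $a_j$. Moreover, for every $|a|\le1$, its value at $x_j$ exceeds its minimum by at least $2-4\gamma>1$.

Fix a small enough $t$, and let $\eta=D/(1+|\rho|)$ and $v=1/\eta$. Up to a positive factor and an additive constant, $W_t(x)-2\gamma ax$ equals $v(u)+su$ at $u=u_*+tx$, where $s$ is a decreasing affine function of $a$. We have $s>0$, because $v$ is strictly decreasing and the minimum is attained. We have thus found numbers $s_0>\dots>s_m>0$ and points $\bar u_j=u_*+tx_j$ such that, for $j=1,\dots,m$:
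\begin{equation}\label{eq.star}
\parbox{0.82\textwidth}{\it all global minimisers of $v(u)+su$ are smaller than $\bar u_j$ for $s=s_{j-1}$, all are larger than $\bar u_j$ for $s=s_j$, and $\bar u_j$ is not a global minimiser for any $s\in[s_j,s_{j-1}]$.}
\end{equation}
Consider the values $s\in[s_j,s_{j-1}]$ that have a minimiser below $\bar u_j$, and those that have one above. These two sets are closed, non-empty, and cover the interval. So they meet, and they can only meet in $(s_j,s_{j-1})$. By (\ref{eq.tangent}), property (\ref{eq.star}) gives $m$ distinct transitions.

\paragraph{Step 5: finite networks.}
Suppose that continuous non-decreasing demands satisfying (\ref{eq.apriori}) converge pointwise to a continuous demand with property (\ref{eq.star}). The convergence is then locally uniform. By (\ref{eq.apriori}), the minimisers for $s\in[s_m,s_0]$ stay in a fixed compact set, and their limit points are minimisers for the limit. So (\ref{eq.star}) holds far enough along the sequence.

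We use this twice. First we replace the distribution of $I$ in the population, with $I=0$ for isolated agents, by a nearby one with finitely many values and rational proportions. Next we give every link the weight $J/n$. We realise each value $I$ by communities of $\lfloor nI/J\rfloor+1$ agents, with as many copies as the proportions require. Their total influence $I_n=(J/n)\lfloor nI/J\rfloor$ is at most $J$, and it tends to $I$ as $n\to\infty$.

In the McF model the demand of such a community is exactly $q(I_n,u+I_n/2)$. In the TP model it is increasing in $u$, and it tends to $q(I,u+I/2)$ by the law of large numbers for the Curie--Weiss model above its critical temperature~\cite[Section IV.4]{Ellis}. For large $n$ the network therefore has at least $m$ transitions in both models. This completes the proof of Theorem~\ref{thm}. \qed

\medskip
The lower bound also holds for quenched agents who observe one another's choices, if they always play the smallest Nash equilibrium, or always the largest. The expected demand is then non-decreasing and satisfies (\ref{eq.apriori}). It is continuous, being the mean of a bounded function of the variables $\theta_i+u$, which have a joint density. By the Glivenko--Cantelli theorem, the fraction of buyers at any equilibrium of a large community solves $\eta=F(u+I\eta)+o(1)$. So it tends to $q(I,u+I/2)$, and Step 5 applies.

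\section{Conclusion}

The single transition found in~\cite{NPGV} for a smooth demand is far from the extreme case. In the two models considered here, the largest number of transitions over all networks grows like the exponential of $(4-\beta J)^{-1/2}$, up to a constant factor in the exponent. No difference in the distribution of tastes is needed. By (\ref{eq.mass}), it suffices that a fraction $O((4-\beta J)^{5/3})$ of the customers interact at all.

The exponent has a simple reading. The nearly critical communities allowed by (\ref{eq.net}) respond to the price on a scale $\delta^{3/2}$, and their neutral prices spread over a range of order $\delta$. This leaves room for about $\delta^{-1/2}$ distinguishable responses, and one might expect each of them to add one transition. In fact each of them multiplies the possible number of transitions by a constant.

Theorem~\ref{thm} describes the extreme networks and says nothing about typical ones. In our construction the jumps are very small, and we have not bounded the number of agents required. Two questions remain open: whether $\sqrt{4-\beta J}\,\ln M$ has a limit, and whether the upper bound holds for quenched agents who observe their neighbours' choices on a sparse network.

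\section*{Appendix: Estimates for the Mean Field Demand}

\subsection*{Proof of Lemma~\ref{lem.q}}

Write $x=q-1/2$. It is an odd function of $y$.

(a) From (\ref{eq.q}),
\[
\frac{dy}{dx}=\frac{4}{1-4x^2}-I\ge4-I+16x^2 .
\]
This gives the first bound. It also gives $|y-y'|\ge\frac{16}3|x^3-x'^3|\ge\frac43|x-x'|^3$, and hence the second.

(b) In terms of $\zeta=(1-q)/q$, equation (\ref{eq.q}) reads
\[
\zeta=\exp(-y-Ix),\qquad x=\frac{1-\zeta}{2(1+\zeta)} .
\]
Let $y$ be complex with $\re y>0$. For $|\zeta|<1$ we have $\re x>0$, so the exponential has modulus at most $e^{-\re y}<1$. By Rouch\'e's theorem there is exactly one solution in the unit disc, and it is simple. So $x$ is holomorphic in the half plane $\re y>0$, with positive real part (see also~\cite{Kab}).

By Carath\'eodory's inequality, the $n$th Taylor coefficient of $x$ at a real point $y>0$ is at most $2x(y)/y^n$ in modulus. By (a), this is at most $2y^{1/3-n}$. Summing the series for $x_{yy}$ gives (b) for $y>0$. The case $y<0$ follows by symmetry.

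(c) Fix $\kappa>0$. Taking $q$ as the variable of integration, define for $0\le I\le4$
\[
\varphi(I)=I\,\widehat{q_y}(I,\kappa)=I\int_0^1e^{-i\kappa y}\,dq ,
\]
with $y$ given by (\ref{eq.q}). This function is real and smooth on $[0,4]$. We have $\varphi(0)=0$ and $\varphi'(0)=|\Gamma(1+i\kappa)|^2>0$. Differentiation under the integral gives the Fourier form of (\ref{eq.pde}):
\[
\varphi''-\kappa^2\Big(\frac1I-\frac14\Big)\varphi=-i\kappa\int_0^1\frac{\partial}{\partial q}\Big[q(1-q)\,e^{-i\kappa y}\Big]\,dq=0 .
\]
So $\varphi$ is convex as long as it is positive, and it is therefore positive on $(0,4]$.

At $I=4$ the density $q_y=1/(16x^2)-1/4$ is decreasing and convex for $y>0$, since $x$ is increasing and concave there. Near $0$ we have $y=\frac{16}3x^3+\cdots$, so $x$ is an analytic function of $y^{1/3}$ and $q_{yyy}\sim c\,y^{-8/3}$. Two integrations by parts give, for large $\kappa$,
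\[
\widehat{q_y}(4,\kappa)=\frac2{\kappa^2}\int_0^\infty(1-\cos\kappa y)\,q_{yyy}\,dy\ge\frac{c}{\kappa^2}\int_{1/\kappa}^{2/\kappa}y^{-8/3}\,dy\ge c\,\kappa^{-1/3}.
\]

Now let $0<d\le1$ and $\tau=\kappa\sqrt d/2$. On $[4-2d,4]$ we have $1/I-1/4\le d/4$. Hence $Z=\varphi'/\varphi$ satisfies $Z'\le\tau^2-Z^2$ there. The function $\bar Z=\tau+1/(I-4+2d)$ satisfies $\bar Z'>\tau^2-\bar Z^2$, and it tends to $+\infty$ at the left end. So $Z\le\bar Z$. Integrating over $[4-d,4]$ gives $\varphi(4-d)\ge\frac12e^{-\tau d}\varphi(4)$. This is (c), since $\widehat{q_y}$ is even in $\kappa$. \qed

\subsection*{Proof of Lemma~\ref{lem.deconv}}

All the operations below are linear in $f$, so we may assume $\|f\|=1$. Let $\Phi=(1-B)f$. We first replace $\Phi$ by a function holomorphic in the whole strip $|\im z|<w$.

Let $\chi$ be a smooth function of $\re z$ with values in $[0,1]$. We take it equal to $1$ for $|\re z|\le\delta/2$ and to $0$ for $|\re z|\ge3\delta/4$, with $|\chi'|\le C/\delta$. Extend $\chi\Phi$ by zero to the strip. Let $g=\bar\partial(\chi\Phi)=\chi'\Phi/2$, and put
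\[
\Phi_1(z)=\chi\Phi(z)-\frac1\pi\iint_R\frac{g(\zeta)}{z-\zeta}\,d^2\zeta .
\]
Since $1/(\pi z)$ is a fundamental solution of $\bar\partial$, the function $\Phi_1$ is holomorphic in the strip. By symmetry it is real on the real axis.

By (\ref{eq.Bcond}) and $\eps\le1/4$, we have $|\Phi|\le40\,e^{-\delta/(4w)}$ where $|\re z|\ge\delta/2$. So the double integral is at most $Ce^{-\delta/(4w)}\,\delta/(\delta+|z|)$ in modulus. Recall that $w/\delta=32\sqrt\delta$ tends to $0$. For $\delta$ small in terms of $\eps$, we get
\begin{equation}\label{eq.app1}
\|\Phi_1-\Phi\|\le\sqrt\eps ,
\end{equation}
and, using (\ref{eq.Bcond}) again,
\[
\sup_{|y|<w}\int_\R|\Phi_1(x+iy)|^2\,dx\le C\big(\eps\delta+w+\delta e^{-\delta/(2w)}\big)\le C\eps\delta .
\]
The Paley--Wiener theorem for a strip turns the last bound into
\begin{equation}\label{eq.pw}
\int_\R|\hat\Phi_1(\kappa)|^2\,e^{2w|\kappa|}\,d\kappa\le C\eps\delta .
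\end{equation}

Define the real function $\nu_f$ by
\[
\hat\nu_f(\kappa)=\frac{\hat\Phi_1(\kappa)}{i\kappa\,\widehat{q_y}(I_1,\kappa)}\quad\text{for }|\kappa|>1/\delta,\qquad\hat\nu_f(\kappa)=0\quad\text{otherwise}.
\]
We have $\frac12(4-I_1)^{3/2}=w$. Lemma~\ref{lem.q}(c), the Cauchy--Schwarz inequality and (\ref{eq.pw}) therefore give
\[
\|\nu_f\|_\infty\le C\int_{|\kappa|>1/\delta}|\hat\Phi_1|\,e^{w|\kappa|}\,|\kappa|^{-2/3}\,d\kappa\le C\sqrt{\eps\delta}\;\delta^{1/6}=C\sqrt\eps\;\delta^{2/3}.
\]
Also $\nu_f\in L^2$ and $q_{yy}(I_1,\cdot)\in L^1$. Hence $\nu_f*q_{yy}(I_1,\cdot)=\Phi_1-\Phi_2$, where
\[
\Phi_2(z)=\frac1{2\pi}\int_{|\kappa|\le1/\delta}\hat\Phi_1(\kappa)\,e^{i\kappa z}\,d\kappa .
\]
The function $\Phi_2$ is entire and real on the real axis. By (\ref{eq.pw}) it satisfies $|\Phi_2|\le C\sqrt{\eps\delta}\,\delta^{-1/2}=C\sqrt\eps$ in the strip. With (\ref{eq.app1}), this shows that $\Lambda f=\Phi_1-\Phi-\Phi_2$ has the required properties. \qed

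\end{document}
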